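\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\def\Z{\mathbb Z}\def\N{\mathbb N}\def\R{\mathbb R}
\def\E{\mathbb E}\def\P{\mathbb P}\def\L{\mathbb L}
\def\J{\mathcal J}\def\M{\mathcal M}\def\D{\mathcal D}
\def\cH{\mathcal H}\def\cL{\mathcal L}\def\cE{\mathcal E}\def\cK{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{The Exact Total Cost of Choosing Wavelet Resolution Levels\\ by Penalized Comparison to Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

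\begin{document}
\maketitle

\begin{abstract}
We study how much is lost when the resolution of a wavelet projection density estimator is chosen from the data, compared with an oracle who minimizes the actual squared $\L^2$ error. At a prescribed sample size $n$, every selection rule loses at least a multiple of $n^{-1/2}$ for some bounded density. We show that a given density can be this difficult for only very few sample sizes. For a tuning-free Penalized Comparison to Overfitting (PCO) rule, the expected excess loss summed over all $n\le T$ is at most $(6U+o(1))\log_2T$, uniformly over the densities on $\R$ bounded by $U$. No selection rule has a smaller constant. Near a regular density $f$, in a Besov class of smoothness $r$, the optimal constant is $(4\|f\|^2+2\|f\|_\infty)/(2r+1)$, and the same rule attains it. Almost surely, the selected level is exactly the oracle level outside a set of sample sizes of logarithmic density zero. These results extend to $\R^d$ when one selects among all downward closed sets of levels, with minimax total cost $6U(\log_2T)^d/d!$. For the much smaller family with one level per coordinate, the total cost of every rule is at least of order $\sqrt T$ as soon as $d\ge2$.
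\end{abstract}

\section{Introduction}

A rule for choosing a smoothing parameter is judged against the oracle, who knows the target and takes the parameter with the smallest loss. Once the ratio of the two losses is known to tend to one, the remaining question is the size of their difference. We answer it, with the exact constant, for the resolution of wavelet projection density estimators.

The first-order theory is well developed. Stone \cite{stone} proved the asymptotic optimality of cross-validation, and Birg\'e and Massart \cite{bm} obtained oracle inequalities for penalized projection estimators. Lerasle, Magalh\~aes and Reynaud-Bouret \cite{lmrb} reach a leading constant $1+\epsilon$, with a remainder of order $(\ln n)^2/(\epsilon^3n)$. With leading constant exactly one, the known remainder is much larger. For ordered smoothers in Gaussian regression, Kneip \cite{kneip} bounds it by the geometric mean of the oracle risk and the parametric rate. Uniform remainders of nearly parametric order have been obtained by giving up selection and averaging the estimators; see Leung and Barron \cite{lb}, Bellec \cite{bellec1} and Bellec and Yang \cite{by}.

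Penalized Comparison to Overfitting (PCO) is due to Lacour, Massart and Rivoirard \cite{lmr}. Halconruy and Marie \cite{hm} applied it to anisotropic projection estimators. Our starting point is the paper of Hoang, Nguyen and Nguyen \cite{hnn}, who use PCO to choose a dyadic wavelet level on $\R$ and derive minimax rates over Besov balls of densities bounded by $U$. Their sufficient penalty and their leading constant are large and depend on $U$. Their simulations suggest that much more is true: for two of four test densities, the selected level equals the loss-minimizing level in every replication. This contrasts with kernel estimation, where the loss-minimizing bandwidth can only be estimated very slowly \cite{hallmarron}.

In this work we show that exact agreement with the oracle is the typical behaviour for every bounded density, and we compute the cost of the exceptions. To do so we follow one growing sample and add up the excess losses. On the real line, with a suitably calibrated penalty, the PCO level $\wh N_n$ satisfies
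\begin{equation}\label{eq:intro}
\sup_{\|f\|_\infty\le U}\ \sum_{n=1}^T
\E\Bigl[\|\wh f_{n,\wh N_n}-f\|^2-\min_N\|\wh f_{n,N}-f\|^2\Bigr]
=(6U+o(1))\log_2T ,
\end{equation}
and no selection rule has a smaller constant. No smoothness is assumed, and the rule uses neither $U$ nor $T$. If the supremum is moved inside the sum, the left side is at least of order $\sqrt T$ for every rule. We also find the optimal constant locally in Besov classes, and show that PCO attains it adaptively.

The phenomenon does not require the models to be nested. Our proof uses their stability under unions and intersections. On $\R^d$ it gives the minimax total cost $6U(\log_2T)^d/d!$ for selection among all downward closed sets of levels. The usual anisotropic family, with one level per coordinate, is not stable under unions, and there every rule pays at least a multiple of $\sqrt T$. Enlarging that family thus improves the oracle and also makes it far easier to follow.

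Several ingredients have a history. Risks accumulated over sample sizes are standard for logarithmic loss \cite{rsy}, and van Erven, Gr\"unwald and de Rooij \cite{vegr} use mixtures to track a best model that changes with $n$. Our slowly growing extra penalty is in the spirit of Hannan and Quinn \cite{hq}. The upper bound uses isotonic regression on a partial order \cite{rwd}, the strong convexity argument familiar from shape-restricted regression \cite{bellec2}, and the principle that threshold decision losses integrate to a quadratic loss \cite{schervish}. The lower bound adapts the van Trees inequality \cite{gl} to a target that depends on the data. Information bounds for such targets were studied for bandwidths by Hall and Johnstone \cite{hj}. To our knowledge, neither the order nor the constant in \eqref{eq:intro} has been published.

Section~\ref{sec:coll} describes the estimators and the smoothness classes, and Section~\ref{sec:rule} defines the selection rule. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

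\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\L^2(\R^d)$, and $\|Y\|_{(p)}=(\E|Y|^p)^{1/p}$ for a random variable $Y$. The set $\N^d$, with $0\in\N$, is ordered coordinatewise; $i<j$ means $i\le j$ and $i\neq j$. We put $|j|=j_1+\dots+j_d$. For a family $(v_j)$ and a set $B$ of indices, $v(B)=\sum_{j\in B}v_j$. Unless stated otherwise, the positive constants $c,C$ depend only on $d$, the wavelet and the bound $U$ on the density, and $C_p$ may also depend on $p$.

\section{The collection of wavelet projection estimators}\label{sec:coll}

\subsection{Projection kernels and estimators}

Let $X_1,X_2,\dots$ be independent with a bounded density $f$ on $\R^d$. Let $\varphi$ and $\psi$ be the real scaling function and wavelet of an orthonormal multiresolution analysis $(\mathcal V_N)$ of $\L^2(\R)$. Put
\[
\psi_{0,k}=\varphi(\cdot-k),\qquad \psi_{j,k}=2^{(j-1)/2}\psi(2^{j-1}\cdot-k)\quad(j\ge1).
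\]
For $j\in\N^d$ and $k\in\Z^d$, let $\psi_{j,k}(x)=\prod_l\psi_{j_l,k_l}(x_l)$. We call $j$ a \emph{block}. It has $D_j=\prod_l2^{(j_l-1)_+}\asymp2^{|j|}$ basis functions per unit volume. The orthogonal projection $Q_j$ onto their closed span has kernel $Q_j(x,y)=\sum_k\psi_{j,k}(x)\psi_{j,k}(y)$. Set
\[
\theta_j=Q_jf,\qquad \wh\theta_j(n)=\frac1n\sum_{u=1}^nQ_j(X_u,\cdot),\qquad \xi_j(n)=\wh\theta_j(n)-\theta_j .
\]

A \emph{lower set} is a finite set $m\subset\N^d$ that contains $0$ and contains $i$ whenever $i\le j\in m$. Its projection kernel, its estimator and the loss of that estimator are
\[
K_m=\sum_{j\in m}Q_j,\qquad \wh f_{n,m}=\sum_{j\in m}\wh\theta_j(n),\qquad \ell_n(m)=\|\wh f_{n,m}-f\|^2 .
\]
For $d=1$ the lower sets are the sets $\{0,\dots,N\}$, and we recover the projection estimators on $\mathcal V_N$ studied in \cite{hnn}. For $d\ge2$, the \emph{boxes} $[0,N]=\{j:j\le N\}$ give the spaces $\mathcal V_{N_1}\otimes\dots\otimes\mathcal V_{N_d}$. General lower sets are unions of boxes and include the hyperbolic crosses; see \cite{akakpo} for related selection problems.

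Three numbers describe a block:
\[
b_j=\|\theta_j\|^2,\qquad v_j=\E\,Q_j(X_1,X_1),\qquad h_j=\E\,Q_j(X_1,X_2)^2 .
\]
Since $\int Q_j(x,y)^2dy=Q_j(x,x)$, we have
\begin{equation}\label{eq:basic}
b_j\le v_j,\qquad h_j\le\|f\|_\infty v_j,\qquad \sum_jb_j=\|f\|^2\le\|f\|_\infty .
\end{equation}

\subsection{Technical conditions}

The following condition is assumed throughout.
\begin{itemize}
\item[\textbf{(A)}] The functions $\varphi$ and $\psi$ are bounded and compactly supported.
\end{itemize}
It holds for the Haar and Daubechies systems. It implies that $|\sum_k\varphi(x-k)|=1$ almost everywhere and that $\psi$ has some number $\mathcal S\ge1$ of vanishing moments \cite{daub}. Let $\D(U)$ be the set of densities bounded by $U$.

\begin{lem}\label{lem:kernel}
\emph{(a)} Almost everywhere, $c2^{|j|}\le Q_j(x,x)\le C2^{|j|}$. In particular $v_j\asymp2^{|j|}$.

\emph{(b)} For $f,f_0\in\D(U)$,
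\[
\Bigl|\frac{v_j(f)}{D_j}-1\Bigr|+\Bigl|\frac{h_j(f)}{D_j}-\|f_0\|^2\Bigr|\le C\|f-f_0\|_1+\epsilon_j(f_0),
\]
where $\epsilon_j(f_0)\to0$ as $\min_lj_l\to\infty$.
\end{lem}

\begin{proof}
(a) By tensorization and scaling, it suffices to take $d=1$ and $j\in\{0,1\}$. Only boundedly many terms of $Q_j(x,x)$ are nonzero. This gives the upper bound and, by Cauchy--Schwarz, the lower bound for $j=0$.

Let $S$ be the length of the convex hull of the support of $\varphi$. A nonzero compactly supported element of $\mathcal V_0$ is a finite combination of translates of $\varphi$. By considering the two extreme translates, we see that the hull of its support has length at least $S$. Let $E_x\subset\mathcal V_1$ be spanned by those $\varphi(2\cdot-k)$ for which $x$ is interior to the hull of the support. Its elements are supported in an interval of length less than $S$. Hence $E_x\cap\mathcal V_0=\{0\}$, and $Q_1$ is injective on $E_x$. Only finitely many spaces $E_x$ occur for $x\in[0,1]$, and they are finite-dimensional, so $\|Q_1g\|\ge c\|g\|$ on all of them. For almost every $x$ we may take $g=K_{\{0,1\}}(x,\cdot)$, which gives $Q_1(x,x)\ge cK_{\{0,1\}}(x,x)=2cQ_0(2x,2x)$. Periodicity completes the proof.

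(b) By (a), the maps $f\mapsto v_j(f)/D_j$ and $f\mapsto h_j(f)/D_j$ are Lipschitz for the $\L^1$ distance on functions bounded by $U$, uniformly in $j$. The function $Q_j(x,x)/D_j$ is periodic with mean one. Its periods, and the distance from the diagonal beyond which $Q_j(x,y)$ vanishes, tend to zero with $2^{-\min_lj_l}$. At a continuous compactly supported $g$, the two maps therefore converge to $\int g$ and $\int g^2$. It remains to approximate $f_0$ by such functions.
\end{proof}

\subsection{Besov classes}

Let $\omega:\R_+^d\to\R_+$ be continuous, nondecreasing and positively homogeneous of degree one. For $1\le q\le\infty$, let $\|f\|_{\omega,q}$ be the $\ell^q$ norm of $(2^{\omega(j)}\|Q_jf\|)_{j\in\N^d}$. We consider the classes of densities
\begin{align*}
\D_{\omega,q}(L,U)&=\{f\in\D(U):\|f\|_{\omega,q}\le L\},\\
\mathcal B_{\omega,q}(f_0,\eta)&=\{f:\ \|f-f_0\|_1+\|f-f_0\|_\infty+\|f-f_0\|_{\omega,q}\le\eta\},
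\end{align*}
and the constant
\[
\Upsilon(\omega)=\operatorname{Vol}\{x\in\R_+^d:\ |x|+2\omega(x)\le1\}.
\]
For $d=1$ and $\omega(x)=rx$, the norm is equivalent to the wavelet norm of $B^r_{2,q}$ used in \cite{hnn}, and $\Upsilon(\omega)=1/(2r+1)$. The choices $\omega(x)=\max_lr_lx_l$ and $\omega(x)=r|x|$ describe anisotropic and mixed smoothness. Also $\Upsilon(0)=1/d!$.

\section{Selection of the resolution by the PCO method}\label{sec:rule}

Let $\J_n=\{j:2^{|j|}\le n^2\}$, and let $\M_n$ be the collection of lower sets contained in $\J_n$. The overfitting reference is $\wh f_{n,\J_n}$. Given numbers $0\le a_n\le(\ln n)^{1/10}$, define
\[
\Crit_n(m)=\|\wh f_{n,\J_n}-\wh f_{n,m}\|^2+\pen_n(m),\qquad
\pen_n(m)=\frac2{n^2}\sum_{u=1}^nK_m(X_u,X_u)+\frac{a_n\,\#m}n .
\]
Let $\wh m_n$ minimize $\Crit_n$ over $\M_n$, with any fixed rule for ties. The default choice $a_n=(\ln n)^{1/10}$ satisfies the hypotheses of all our theorems.

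The first term of the penalty is that of \cite{lmrb,hm}. For $d=1$ and fine levels it is close to $2\cdot2^N/n$, whereas the simulations of \cite{hnn} use about $60\cdot2^N/n$. The second term counts blocks and not coefficients. It prevents a coarse block without signal from being selected again and again.

By orthogonality,
\begin{equation}\label{eq:gains}
\ell_n(m)=\|f\|^2-\sum_{j\in m}\Delta_j(n),\qquad
\Crit_n(m)=\|\wh f_{n,\J_n}\|^2-\sum_{j\in m}\wh\Delta_j(n),
\end{equation}
where the true and estimated gains of block $j$ are
\[
\Delta_j(n)=b_j-\|\xi_j(n)\|^2,\qquad
\wh\Delta_j(n)=\|\wh\theta_j(n)\|^2-\frac{2\wh v_j(n)+a_n}n,\qquad
\wh v_j(n)=\frac1n\sum_{u=1}^nQ_j(X_u,X_u).
\]
Thus $\wh m_n$ solves a maximal closure problem on $O((\ln n)^d)$ nodes, and can be computed by one minimum cut \cite{picard}.

A \emph{selection rule} $\wt m$ is a sequence of statistics $\wt m_n=\wt m_n(X_1,\dots,X_n)\in\M_n$. Its total cost, or regret, is
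\[
\Reg_T(\wt m,f)=\sum_{n=1}^T\E\Bigl[\ell_n(\wt m_n)-\min_{m\in\M_n}\ell_n(m)\Bigr].
\]
The oracle in this definition sees both $f$ and the sample, and chooses afresh at every $n$.

\begin{remark}
Here is a heuristic for \eqref{eq:intro}. The gain $\Delta_j(n)$ is close to $b_j-v_j/n$, which crosses zero at $\tau=v_j/b_j$ with slope $v_j/\tau^2$. An error $\epsilon$ in the estimated gain shifts the crossing, and the accumulated excess loss is the area $\epsilon^2\tau^2/(2v_j)$ of a triangle. The variance of $\epsilon$ is at most about $12Uv_j/\tau^2$. Each block therefore costs at most about $6U$, whatever its size. The proof has to handle the order constraints between blocks and the evolution of the noise with $n$.
\end{remark}

\section{Main results}\label{sec:main}

Let $m_T(f)$ be the smallest lower set containing every block with $2Tb_j\ge v_j$, and put
\[
A_T=\sum_{n\le T}\frac1{n(1+a_n)^{20}}.
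\]
We always have $A_T\le1+\ln T$. Moreover $A_T=o(\ln T)$ if $a_n\to\infty$, and $A_T$ is bounded for the default choice.

\begin{thm}[Cumulative oracle inequality]\label{thm:upper}
For every $f\in\D(U)$ and $T\ge3$,
\[
\Reg_T(\wh m,f)\le\sum_{j\in m_T(f)}\Bigl(2\|f\|_\infty+4\,\frac{h_j}{v_j}\Bigr)+C(\ln T)^{d-1/11}+CA_T .
\]
Each term of the sum is at most $6\|f\|_\infty$, and $\#m_T(f)\le(\log_2T+C)^d/d!$.
\end{thm}

All the terms of $\Reg_T$ are nonnegative. For the default $a_n$ and each $f\in\D(U)$, it follows that all but $\epsilon T$ of the sample sizes $n\le T$ satisfy
\[
\E\|\wh f_{n,\wh m_n}-f\|^2\le\E\min_{m\in\M_n}\|\wh f_{n,m}-f\|^2+\frac{6U+o(1)}{\epsilon\,d!}\,\frac{(\log_2T)^d}T .
\]
This is an oracle inequality with leading constant one and a nearly parametric remainder, for a rule that selects a single estimator. The next result says that the excess loss is usually zero.

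\begin{thm}[Exact recovery of the oracle]\label{thm:exact}
Let $F_n$ be the event that $\wh m_n$ is not the unique minimizer of $\ell_n$ over $\M_n$. For every $f\in\D(U)$ and $T\ge3$,
\[
\sum_{n\le T}\frac{\P(F_n)}n\le C(\ln\ln T)^{d+1}+CA_T .
\]
For the default $a_n$, almost surely $\sum_{n\le T}\one_{F_n}/n=O((\ln\ln T)^{d+2})$.
\end{thm}

We turn to optimality. For a class $\mathcal F$ of densities, put
\[
\overline\kappa(\mathcal F)=\limsup_{T\to\infty}\sup_{f\in\mathcal F}\frac{\Reg_T(\wh m,f)}{(\log_2T)^d},\qquad
\underline\kappa(\mathcal F)=\liminf_{T\to\infty}\inf_{\wt m}\sup_{f\in\mathcal F}\frac{\Reg_T(\wt m,f)}{(\log_2T)^d}.
\]
The infimum runs over all selection rules, including those that depend on $\mathcal F$ and $T$. Clearly $\underline\kappa\le\overline\kappa$.

\begin{thm}[Exact minimax constant]\label{thm:minimax}
If $d=1$, assume that $a_n\to\infty$.
\begin{itemize}
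\item[(i)] For every $U>0$, $\ \underline\kappa(\D(U))=\overline\kappa(\D(U))=6U/d!$.
\item[(ii)] For every $L$, $\ \overline\kappa(\D_{\omega,q}(L,U))\le6U\Upsilon(\omega)$. If $\omega(x)<\mathcal S|x|$ for all $x\ne0$, then $\underline\kappa(\D_{\omega,q}(L,U))\to6U\Upsilon(\omega)$ as $L\to\infty$.
\item[(iii)] Let $f_0$ be a bounded, continuous and positive density with $\|Q_jf_0\|=O(2^{-\omega(j)-\epsilon_0|j|})$ for some $\epsilon_0>0$. Then
\[
\lim_{\eta\to0}\underline\kappa(\mathcal B_{\omega,q}(f_0,\eta))=\lim_{\eta\to0}\overline\kappa(\mathcal B_{\omega,q}(f_0,\eta))=\bigl(4\|f_0\|^2+2\|f_0\|_\infty\bigr)\Upsilon(\omega).
\]
\end{itemize}
\end{thm}

The same rule attains all these constants. The last theorem shows that both the summation over $n$ and, for $d\ge2$, the enlargement of the family of boxes are needed.

\begin{thm}[Fixed sample sizes, and boxes]\label{thm:neg}
Let $U>0$. The following hold for all large $n$ and $T$.
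\begin{itemize}
\item[(i)] Every selection rule satisfies
\[
\sup_{f\in\D(U)}\E\Bigl[\ell_n(\wt m_n)-\min_{m\in\M_n}\ell_n(m)\Bigr]\ge\frac c{\sqrt n}.
\]
\item[(ii)] If $d\ge2$, every selection rule whose values are boxes satisfies
\[
\sup_{f\in\D(U)}\sum_{n\le T}\E\Bigl[\ell_n(\wt m_n)-\min_{N\in\J_n}\ell_n([0,N])\Bigr]\ge c\sqrt T .
\]
\end{itemize}
\end{thm}

\begin{remark}
The lower bounds concern rules that select. An averaged estimator can do better than the selection oracle; see \cite{cy}. We do not identify the global constant for a Besov ball of fixed radius $L$, and we have not optimized the remainder in Theorem~\ref{thm:upper}.
\end{remark}

\section{Proofs}\label{sec:proofs}

We begin with four lemmas. They control the noise in a block, attach a critical sample size to each block, localize the errors around these sizes, and bound the cost of a nearly optimal path. We use two standard inequalities, for $p\ge2$. A sum of $n$ i.i.d.\ centred variables with variance $\sigma^2$, bounded by $M$, has $p$-norm at most $C_p(\sigma\sqrt n+M)$ (Bernstein). Martingale differences satisfy $\|\sum_uY_u\|_{(p)}^2\le C_p\sum_u\|Y_u\|_{(p)}^2$ (Burkholder).

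Define the noise terms $\zeta_j$ and $\wh\zeta_j$ by
\begin{equation}\label{eq:zeta}
n\Delta_j(n)=nb_j-v_j+\zeta_j(n),\qquad n\wh\Delta_j(n)=nb_j-v_j-a_n+\wh\zeta_j(n),
\end{equation}
and put $\Theta_j(n)=\sqrt{v_j}+v_j/\sqrt n+\sqrt{nb_j}$.

\begin{lem}\label{lem:mom}
Let $f\in\D(U)$.
\begin{itemize}
\item[(a)] $\|\zeta_j(n)\|_{(p)}\le C_p(\sqrt{v_j}+v_j/\sqrt n)$ and $\|\wh\zeta_j(n)\|_{(p)}\le C_p\Theta_j(n)$.
\item[(b)] For $n/2\le n'\le n$,
\[
\|\zeta_j(n)-\zeta_j(n')\|_{(2)}+\|\wh\zeta_j(n)-\wh\zeta_j(n')\|_{(2)}\le C\Theta_j(n)\sqrt{1-n'/n}.
\]
\item[(c)] We have $\wh\zeta_j(n)-\zeta_j(n)=\lambda_j(n)+\chi_j(n)$, where
\[
\lambda_j(n)=2(1-2/n)\sum_{u\le n}(\theta_j(X_u)-b_j),\qquad \E\chi_j(n)^2\le8h_j+4b_j^2,
\]
and $\chi_j(n)$ is orthogonal to every centred sum $\sum_u\phi(X_u)$.
\end{itemize}
\end{lem}

\begin{proof}
Drop the index $j$. Put $Y_u=Q(X_u,\cdot)-\theta$ and $S_n=\sum_{u\le n}Y_u$. Then $\|Y_u\|^2\le Cv$, and the covariance operator $\Sigma$ of $Y_u$ has norm at most $U$ and trace $v-b$. The process $M_n=\|S_n\|^2-n(v-b)$ is a martingale with increments $2\langle Y_n,S_{n-1}\rangle+\|Y_n\|^2-(v-b)$. Bernstein's inequality, applied conditionally on $X_n$, bounds their $p$-norm by $C_p(\sqrt{nv}+v)$. Hence
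\[
\|M_n-M_{n'}\|_{(p)}\le C_p\sqrt{n-n'}\,(\sqrt{nv}+v),\qquad 0\le n'\le n .
\]
The same bound holds for the increments of $n(\wh v(n)-v)$. The variables $\langle\theta,Y_u\rangle$ are bounded by $C\sqrt v$ and have variance at most $Ub$. Since
\[
\zeta(n)=b-M_n/n,\qquad \wh\zeta(n)=2\langle\theta,S_n\rangle-\zeta(n)-2(\wh v(n)-v),
\]
and $b\le\sqrt{Uv}$, parts (a) and (b) follow.

Next, $\wh\zeta(n)-\zeta(n)=2\langle\theta,S_n\rangle+2(\|S_n\|^2/n-\wh v(n))$ and $n\wh v(n)=\sum_u\|Y_u+\theta\|^2$. This gives (c) with $\chi(n)=\frac2n\sum_{u\ne u'}\langle Y_u,Y_{u'}\rangle-2b$. Indeed, the kernel $\langle Y_1,Y_2\rangle$ is obtained by centring $Q(X_1,X_2)$ in both arguments, so it is degenerate and its second moment is at most $h$.
\end{proof}

Until the end of Section~\ref{sec:pfexact}, we fix $f\in\D(U)$ and $T$, and write $\J=\J_T\setminus\{0\}$. We may assume that $T$ exceeds a large constant, since Theorems~\ref{thm:upper} and~\ref{thm:exact} are trivial for bounded $T$.

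\begin{lem}\label{lem:iso}
There are numbers $\tau_j\in(0,\infty]$, nondecreasing in $j\in\J$, and numbers $\pi_{ij}\ge0$, $i,j\in\J$, such that
\[
\sum_i\pi_{ij}=b_j,\qquad \sum_j\pi_{ij}=v_i/\tau_i .
\]
If $\pi_{ij}>0$ and $i\ne j$, then $i<j$, $\tau_i=\tau_j$ and $b_j\ge v_j/\tau_j$. Moreover,
\begin{equation}\label{eq:tau}
\tau_j\ge v_j/U,\qquad b_j\le Cv_j/\tau_j,\qquad \{j:\tau_j\le2T\}\subset m_T(f).
\end{equation}
\end{lem}

\begin{proof}
Let $(y_j)$ minimize $\sum_{j\in\J}v_j(y_j-b_j/v_j)^2$ subject to $y_i\ge y_j$ for all $i<j$. The Karush--Kuhn--Tucker conditions give multipliers $\pi_{ij}\ge0$, $i<j$, which vanish unless $y_i=y_j$ and satisfy
\[
b_j-\sum_{i<j}\pi_{ij}=v_jy_j-\sum_{j'>j}\pi_{jj'} .
\]
Call the common value $\pi_{jj}$. Choose the multipliers with the smallest total sum. Then, for each $j$, at most one of the two displayed sums is positive. Otherwise we could decrease some $\pi_{ij}$ and $\pi_{jj'}$ and increase $\pi_{ij'}$, all by the same amount.

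If the first sum vanishes, then $\pi_{jj}=b_j\ge0$ and $y_j\ge0$. If some $\pi_{ij}>0$ with $i<j$, then $i$ falls under the previous case, so $y_j=y_i\ge0$ and $b_j\ge\pi_{jj}=v_jy_j\ge0$. The first assertions thus hold with $\tau_j=1/y_j$.

For \eqref{eq:tau}, note that $v_j/\tau_j\le\sum_{j'}b_{j'}\le U$ and $b_j\le\sum_{i\le j}v_i/\tau_j\le Cv_j/\tau_j$. Finally let $\tau_j\le2T$. Either $v_j/\tau_j=\pi_{jj}\le b_j$, or $\pi_{jj'}>0$ for some $j'>j$, in which case $b_{j'}\ge v_{j'}/\tau_j$. In both cases $j\in m_T(f)$.
\end{proof}

Put
\[
W=(\ln T)^{1/5},\qquad\delta_j=2^{-2|j|/5},
\]
so that $a_n\le\sqrt W$ for $n\le T$. Call $j\in\J$ \emph{low} if $2^{|j|}\le W$, and \emph{high} otherwise. The set $\cL$ of low blocks satisfies $\#\cL\le C(\ln W)^d$ and $v(\cL)\le CW(\ln W)^d$. Let $\mathcal O_n$ consist of $\wh m_n$ and all minimizers of $\ell_n$ over $\M_n$.

\begin{lem}\label{lem:loc}
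Let $n\le T$, $j\in\J$ and $p\ge2$.
\begin{itemize}
\item[(a)] If $j$ is high and $n\ge\tau_j(1+\delta_j)$, or $j$ is low and $n\ge W\tau_j$, then
\[
\P(\exists m\in\mathcal O_n:\ j\notin m)\le C_p(v_jn/\tau_j)^{-p}.
\]
\item[(b)] If $n\le\tau_j(1-\delta_j/2)$, then $\P(\exists m\in\mathcal O_n:\ j\in m)\le C_pv_j^{-p}$.
\item[(c)] If $n\le\tau_j/2$, then $\P(j\in\wh m_n)\le C_p(v_j+a_n)^{-p}$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\nu_i=v_i+nb_i$ and
\[
Z=1+\sum_{i\in\J_n}\frac{|\zeta_i(n)|+|\wh\zeta_i(n)|}{\nu_i^{11/20}+v_in^{-9/20}} .
\]
By Lemma~\ref{lem:mom}, $\|Z\|_{(p)}\le1+C_p\sum_{i\in\J_n}(v_i^{-1/20}+n^{-1/20})\le C_p$. For every nonempty $B\subset\J_n$,
\begin{equation}\label{eq:Z}
\sum_{i\in B}\bigl(|\zeta_i(n)|+|\wh\zeta_i(n)|\bigr)\le2Z\,\nu(B)\,(\nu(B)\wedge n)^{-9/20}.
\end{equation}
In each case we show that the event forces $Z$ to be large. Markov's inequality then gives the result.

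(a) Let $x=v_jn/\tau_j$. Then $\max(v_j,cW)\le x\le Un$, so the claim is trivial for bounded $n$. For large $n$, \eqref{eq:tau} shows that the lower set $\{0\}\cup\{i:\tau_i\le\tau_j\}$ is contained in $\J_n$. Suppose that $j\notin m\in\mathcal O_n$, and let $B=\{i\in\J\setminus m:\tau_i\le\tau_j\}$. Then $j\in B$ and $m\cup B\in\M_n$. If $i\in B$ and $\pi_{ii'}>0$, then $i'\in B$. Hence $b(B)\ge v(B)/\tau_j$, which gives
\[
\nu(B)\ge x,\qquad nb(B)-v(B)\ge\delta_j\nu(B)/3 .
\]
Also $\#B\le Cv(B)^{1/20}$ and $a_n\le C\sqrt x$, so $a_n\#B\le C\nu(B)^{11/20}$. Adding $B$ to $m$ does not decrease the function that $m$ minimizes. By \eqref{eq:gains}, \eqref{eq:zeta} and \eqref{eq:Z}, this forces $\delta_j\le CZx^{-9/20}$. Since $\delta_j\ge cx^{-2/5}$, we get $Z\ge cx^{1/20}$.

(b) and (c). Suppose that $j\in m\in\mathcal O_n$, and let $B=\{i\in m\setminus\{0\}:\tau_i\ge\tau_j\}$. Then $j\in B$ and $m\setminus B\in\M_n$. If $i'\in B$ and $\pi_{ii'}>0$, then $i\in B$. Hence
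\begin{equation}\label{eq:early}
b(B)\le\sum_{i\in B}v_i/\tau_i\le v(B)/\tau_j ,
\end{equation}
and $\nu(B)\le2v(B)$. Put $a=a_n$ if $m=\wh m_n$, and $a=0$ otherwise. Comparing $m$ with $m\setminus B$ gives
\[
(1-n/\tau_j)\,v(B)+a\le CZ\,v(B)\,(v(B)\wedge n)^{-9/20}.
\]
If $n>\tau_j/2$, then $n\ge cv_j$, and so $Z\ge c\delta_jv_j^{9/20}\ge cv_j^{1/20}$. If $n\le\tau_j/2$, we get $Z\ge c((v_j+a)\wedge n)^{9/20}$. This is at least $c(v_j+a)^{9/40}$, because $j\in\J_n$ implies $v_j+a\le Cn^2$.
\end{proof}

The last lemma is deterministic. Let $\cH$ be a finite partially ordered set and let $w_j>0$ for $j\in\cH$. Let $t_j^-$, $\tau_j$ and $t_j^+$ be nondecreasing in $j$, with $0\le t_j^-\le\tau_j'\le t_j^+\le T$, where $\tau_j'=\tau_j\wedge T$. A \emph{path} is a measurable map $\mu$ from $(0,T]$ to the downward closed subsets of $\cH$ such that $j\notin\mu(t)$ for $t\le t_j^-$ and $j\in\mu(t)$ for $t>t_j^+$. It need not be monotone in $t$. Its \emph{entry time} $s_j$ is the Lebesgue measure of $\{t:j\notin\mu(t)\}$. For $y\in\R^{\cH}$, put
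\[
G_y(\mu)=\sum_{j\in\cH}\int_{t_j^-}^{t_j^+}\bigl(y_j+w_j(t-\tau_j)\bigr)\one\{j\in\mu(t)\}\,dt .
\]

\begin{lem}\label{lem:path}
Let $\wh\mu$ be a path with entry times $\wh s$, and suppose that $G_{\wh y}(\wh\mu)\ge\sup_\mu G_{\wh y}(\mu)-\cE$. Then, for every $y$, every $\alpha\in(0,1)$ and every path $\mu$ with entry times $s$,
\begin{equation}\label{eq:path1}
G_y(\mu)-G_y(\wh\mu)\le\sum_j\Bigl[(\wh y_j-y_j)(s_j-\wh s_j)-\frac{1-\alpha}2w_j(s_j-\wh s_j)^2\Bigr]+\frac\cE\alpha .
\end{equation}
Moreover,
\begin{equation}\label{eq:path2}
\sum_j\Bigl[\wh y_j(\wh s_j-\tau_j')+\frac{w_j}2(\wh s_j-\tau_j')^2\Bigr]\le\cE .
\end{equation}
\end{lem}

\begin{proof}
Entry times belong to the convex set $\mathcal C$ of nondecreasing vectors in $\prod_j[t_j^-,t_j^+]$. Put $F_y(s)=\sum_j\int_{s_j}^{t_j^+}(y_j+w_j(t-\tau_j))\,dt$. The integrands increase with $t$, so $G_y(\mu)=F_y(s)-R(\mu)$, where $R(\mu)\ge0$ does not depend on $y$. For $s'\in\mathcal C$, the map $t\mapsto\{j:s_j'<t\}$ is a path with $R=0$. Therefore
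\[
F_{\wh y}(s')\le F_{\wh y}(\wh s)-R(\wh\mu)+\cE\qquad(s'\in\mathcal C).
\]
Take $s'=(1-\alpha)\wh s+\alpha s$ and expand the quadratic function $F_{\wh y}$. This gives
\[
F_{\wh y}(s)-F_{\wh y}(\wh s)+\frac{R(\wh\mu)}\alpha\le-\frac{1-\alpha}2\sum_jw_j(s_j-\wh s_j)^2+\frac\cE\alpha .
\]
The left side of \eqref{eq:path1} is at most $F_{\wh y}(s)-F_{\wh y}(\wh s)+R(\wh\mu)+\sum_j(\wh y_j-y_j)(s_j-\wh s_j)$, so \eqref{eq:path1} follows. For \eqref{eq:path2}, take $s'=\tau'$ and use $(\tau_j'-\tau_j)(\wh s_j-\tau_j')\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The last sentence of the theorem follows from \eqref{eq:basic}, since every block of $m_T(f)$ has $2^{|j|}\le CT$. We prove the main inequality in four steps. Let $m_n^\star$ minimize $\ell_n$ over $\M_n$. For $t\in(0,T]$ we always write $n=\lceil t\rceil$.

\medskip\noindent\emph{Step 1: the paths.} Let $\cH$ be the set of high blocks with $\tau_j\le2T$. For $j\in\cH$, put
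\[
t_j^-=T\wedge\tau_j(1-\delta_j),\qquad t_j^+=T\wedge\min_{j'\in\J,\ j'\ge j}\tau_{j'}(1+\delta_{j'}),\qquad w_j=\frac{v_j}{\tau_j^2},\qquad n_j=\lceil\tau_j\rceil,
\]
\[
y_j=b_j+\frac{\zeta_j(n_j)-v_j}{\tau_j},\qquad \wh y_j=b_j+\frac{\wh\zeta_j(n_j)-v_j}{\tau_j}.
\]
Both endpoints are nondecreasing in $j$. As $T$ is large, $\delta_j$ is small and $\delta_j\tau_j\ge2$ for all high blocks. The formula
\[
\wh\mu(t)=\{j\in\cH:t>t_j^+\}\cup\{j\in\cH\cap\wh m_n:t>t_j^-\}
\]
defines a path. Define $\mu$ in the same way from $m_n^\star$. Let $\Lambda_j=|\Delta_j|+|\wh\Delta_j|$, and introduce the errors
\begin{align*}
\cE_0&=\sum_{j\in\cL}\ \sum_{n\le T\wedge(\tau_j/2)}\bigl(b_j+\|\xi_j(n)\|^2\one\{j\in\wh m_n\}\bigr),\\
\cE_1&=\sum_{j\in\cL}\ \sum_{\tau_j/2<n\le T}\Lambda_j(n)\one\{j\notin\wh m_n\cap m_n^\star\},\\
\cE_2&=\sum_{j\ \mathrm{high}}\int_0^T\Lambda_j(n)\one\{j\in(\wh m_n\triangle\wh\mu(t))\cup(m_n^\star\triangle\mu(t))\}\,dt,\\
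\cE_3&=\sum_{j\in\cH}\int_{t_j^-}^{t_j^+}\bigl(|\Delta_j(n)-y_j-w_j(t-\tau_j)|+|\wh\Delta_j(n)-\wh y_j-w_j(t-\tau_j)|\bigr)\,dt .
\end{align*}
Put $\cE=\cE_1+\cE_2+\cE_3$. Splitting \eqref{eq:gains} block by block gives
\begin{equation}\label{eq:split}
\sum_{n\le T}\bigl(\ell_n(\wh m_n)-\ell_n(m_n^\star)\bigr)\le G_y(\mu)-G_y(\wh\mu)+\cE_0+2\cE .
\end{equation}

We claim that $\wh\mu$ maximizes $G_{\wh y}$ up to $\cE$. Let $\mu'$ be any path, and let $m'(t)$ be the smallest lower set containing $\mu'(t)$ and $\wh m_n\cap\cL$. Its high blocks are exactly those of $\mu'(t)$. Each $j\in\mu'(t)$ satisfies $n>\tau_j/2\ge c2^{|j|}\ge cW$, so $m'(t)\in\M_n$. Each low block $i\in m'(t)\setminus\wh m_n$ lies below such a $j$, so $n>\tau_i/2$ and its gain is counted in $\cE_1$. Integrating the inequality $\Crit_n(\wh m_n)\le\Crit_n(m'(t))$ over $t$ proves the claim. By the same argument, $\mu$ maximizes $G_y$ up to $\cE$.

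\medskip\noindent\emph{Step 2: the errors.} By Lemma~\ref{lem:mom}(a) and \eqref{eq:tau},
\[
\bigl\|\,\|\xi_j(n)\|^2\bigr\|_{(2)}\le\frac{Cv_j}n,\qquad \|\Lambda_j(n)\|_{(4)}\le\frac Cn\Bigl(v_j+\frac{v_jn}{\tau_j}+\sqrt W\Bigr).
\]
We combine these bounds with Lemma~\ref{lem:loc}, for $p$ large, through H\"older's inequality. Part (c) gives $\E\cE_0\le Cv(\cL)+CA_T$. For $\cE_1$, bound the indicator by one when $n<W\tau_j$, and use part (a) otherwise. This gives $\|\cE_1\|_{(2)}\le CWv(\cL)$.

The indicator in $\cE_2$ can be nonzero in two cases.
\begin{itemize}
\item We have $j\notin\cH$ or $t\le t_j^-$, and $j$ belongs to $\wh m_n$ or to $m_n^\star$. Then $n\le\tau_j(1-\delta_j/2)$, and part (b) applies.
\item We have $t>t_j^+$, and $j$ is missing from $\wh m_n$ or from $m_n^\star$. Then $t_j^+=\tau_{j'}(1+\delta_{j'})$ for some $j'\ge j$, which is missing too. Part (a) applies to $j'$, and $v_{j'}/\tau_{j'}\ge cv_j/\tau_j$.
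\end{itemize}
Hence $\|\cE_2\|_{(2)}\le C\ln T\sum_{j\ \mathrm{high}}v_j^{-6}\le C$.

For $t\in(t_j^-,t_j^+]$, we have $|n-\tau_j|\le2\delta_j\tau_j$ and $\Theta_j(n)\le C\sqrt{v_j}$; the same holds for $n_j$. Expand $v_j/n$ around $\tau_j$ and use Lemma~\ref{lem:mom}(b). The integrand of $\cE_3$ has $2$-norm at most
\[
\frac C{\tau_j}\Bigl(v_j\delta_j^2+\frac{v_j}{\tau_j}+\sqrt{v_j\delta_j}+\sqrt W\Bigr).
\]
The interval has length at most $2\delta_j\tau_j$, and the families $v_j\delta_j^3$, $\sqrt{v_j}\,\delta_j^{3/2}$ and $\delta_j$ are summable. So $\|\cE_3\|_{(2)}\le C\sqrt W$. Altogether,
\begin{equation}\label{eq:errors}
\|\cE\|_{(2)}+v(\cL)\le C\sqrt{\ln T},\qquad \E\cE_0\le C\sqrt{\ln T}+CA_T .
\end{equation}

\medskip\noindent\emph{Step 3: moving the linear noise.} Let $s$ and $\wh s$ be the entry times of $\mu$ and $\wh\mu$, and let $x_j=(s_j-\wh s_j)/\tau_j\in[-1,1]$. From now on, the noise terms of block $j$ are evaluated at $n_j$. By \eqref{eq:path1} and Lemma~\ref{lem:mom}(c),
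\begin{equation}\label{eq:quad}
G_y(\mu)-G_y(\wh\mu)\le\sum_{j\in\cH}\Bigl[(\lambda_j+\chi_j)x_j-\frac{1-\alpha}2v_jx_j^2\Bigr]+\frac\cE\alpha .
\end{equation}
The variance of $\lambda_j$ involves $\tau_jb_j$, which may exceed $v_j$. To keep the sharp constant, we redistribute it along $\pi$. With the convention $0/0=0$, put
\[
\lambda_i'=\sum_j\frac{\pi_{ij}}{b_j}\lambda_j\quad(i\in\cH),\qquad
\varrho=\max_{j\in\cH}\frac{|\lambda_j|}{v_j},\qquad
\Pi(s)=\sum_{i,j\in\cH}\pi_{ij}(s_j-s_i).
\]
If $i\in\cH$ and $\pi_{ij}>0$, then $j\in\cH$ and $n_j=n_i$. If $j\in\cH$, $i\ne j$ and $\pi_{ij}>0$, then $i\in\cH\cup\cL$ and $|\lambda_j|/b_j\le\varrho\tau_j$. If in addition $i\in\cH$, then $\tau_j|x_j-x_i|\le(s_j-s_i)+(\wh s_j-\wh s_i)$. Writing $\lambda_j=\sum_i\pi_{ij}\lambda_j/b_j$, we obtain
\begin{equation}\label{eq:move}
\Bigl|\sum_{j\in\cH}\lambda_jx_j-\sum_{i\in\cH}\lambda_i'x_i\Bigr|\le\varrho\,\bigl(\Pi(s)+\Pi(\wh s)+v(\cL)\bigr).
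\end{equation}

The marginal identities of Lemma~\ref{lem:iso} give
\[
\sum_{j\in\cH}\Bigl(b_j-\frac{v_j}{\tau_j}\Bigr)(\wh s_j-\tau_j')=\Pi(\wh s)+\sum_{i\in\cL,\ j\in\cH}\pi_{ij}(\wh s_j-\tau_j')\ge\Pi(\wh s)-v(\cL).
\]
Inserting this in \eqref{eq:path2} and completing the squares yields
\[
\Pi(\wh s)\le\cE+v(\cL)+\sum_{j\in\cH}\frac{\wh\zeta_j^{\,2}}{2v_j}.
\]
The same bound holds for $\Pi(s)$, with $\zeta_j$ in place of $\wh\zeta_j$. Both therefore have $2$-norm at most $C(\ln T)^d$. Also $\E\varrho^2\le C\sum_{j\ \mathrm{high}}v_j^{-1}\le C(\ln T)^{-2/11}$. So the right side of \eqref{eq:move} has expectation at most $C(\ln T)^{d-1/11}$.

\medskip\noindent\emph{Step 4: the constant.} The variable $\lambda_i'$ is $2(1-2/n_i)$ times the centred sum of $\phi(X_1),\dots,\phi(X_{n_i})$, where $\phi=\sum_j\pi_{ij}\theta_j/b_j$. The $\theta_j$ are orthogonal, so $\|\phi\|^2=\sum_j\pi_{ij}^2/b_j\le v_i/\tau_i$. Lemma~\ref{lem:mom}(c) and \eqref{eq:tau} then give
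\[
\E(\lambda_i'+\chi_i)^2\le4\|f\|_\infty v_i+8h_i+C .
\]
Replace $\lambda_j$ by $\lambda_j'$ in \eqref{eq:quad} and maximize over each $x_j$. With \eqref{eq:split} and \eqref{eq:errors}, we obtain
\[
\Reg_T(\wh m,f)\le\frac1{1-\alpha}\sum_{i\in\cH}\Bigl(2\|f\|_\infty+\frac{4h_i}{v_i}+\frac C{v_i}\Bigr)+\frac{C\sqrt{\ln T}}\alpha+C(\ln T)^{d-1/11}+CA_T .
\]
Take $\alpha=(\ln T)^{-1/4}$ and recall that $\cH\subset m_T(f)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:pfexact}

Let $\epsilon=(\ln T)^{-3d-3}$. Call $n\le T$ \emph{critical} if $|n/\tau_j-1|<\delta_j$ for some high $j$, or $\epsilon\tau_j<n<W\tau_j$ for some low $j$. The sum of $1/n$ over critical $n$ is at most
\[
C\sum_j\delta_j+C\,\#\cL\,\ln(W/\epsilon)\le C(\ln\ln T)^{d+1}.
\]
For the other $n$, the event $F_n$ implies that some element of $\mathcal O_n$ differs from $\{0\}\cup\{j:\tau_j<n\}$. Lemma~\ref{lem:loc} covers all the ways in which this can happen except one, and bounds their total probability by $C/\ln T+C(1+a_n)^{-20}$.

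The remaining possibility is that a minimizer of $\ell_n$ contains a low block $j$ with $n\le\epsilon\tau_j$. With $B$ as in \eqref{eq:early}, we then have $\sum_{i\in B}\|\xi_i(n)\|^2\le b(B)\le\sum_{i\in B}v_i/\tau_i$. Hence some $i\in\J_n$ with $\tau_i\ge n/\epsilon$ satisfies $n\|\xi_i(n)\|^2\le\epsilon v_i$.

Fix $i$ with $\tau_i\ge n/\epsilon$, and use the notation of the proof of Lemma~\ref{lem:mom}. By \eqref{eq:tau}, $b\le v/4$. Write the largest eigenvalue of $\Sigma$ as $xv$. The variable $\|S_n\|^2/n$ has mean at least $3v/4$ and variance at most $2xv^2+Cv^2/n$. Chebyshev's inequality gives a first bound on its lower tail. The Berry--Esseen theorem, applied along the leading eigenvector of $\Sigma$, gives a second. Together they yield
\[
\P\bigl(\|S_n\|^2/n\le\epsilon v\bigr)\le C\min\Bigl\{x+\frac1n,\ \sqrt{\frac{\epsilon+1/n}x}\Bigr\}\le C\Bigl(\epsilon+\frac1n\Bigr)^{1/3}.
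\]
Since $\sum_{n\le T}n^{-1}\#\J_n\,(\epsilon+1/n)^{1/3}\le C$, the first assertion follows. The second follows from Markov's inequality and the Borel--Cantelli lemma along $T_k=\lceil\exp(\exp2^k)\rceil$, together with monotonicity in $T$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:minimax}}

If $\|f\|_{\omega,q}\le L$, then $m_T(f)$ is contained in $\{j:|j|+2\omega(j)\le\log_2T+C(L)\}$. This set has $(\Upsilon(\omega)+o(1))(\log_2T)^d$ elements, of which only $O((\ln T)^{d-1})$ have a coordinate below a given constant. All the upper bounds therefore follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:kernel}(b).

For the lower bounds it suffices to prove that, for $f_0$ as in (iii) and every $\eta>0$,
\begin{equation}\label{eq:lower}
\underline\kappa(\mathcal B_{\omega,q}(f_0,\eta))\ge\bigl(4\|f_0\|^2+2\|f_0\|_\infty\bigr)\Upsilon(\omega).
\end{equation}
Indeed, a tensor power $f_0$ of a positive Schwartz density satisfies $\|Q_jf_0\|=O(2^{-\mathcal S|j|})$. It can be chosen with $\|f_0\|_\infty<U$ and $\|f_0\|^2$ arbitrarily close to $U$. Its small neighbourhoods lie in $\D_{\omega,q}(L,U)$ for large $L$. This gives (ii), and also (i) by taking $\omega=0$.

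\medskip\noindent\emph{Step 1: the prior.} Fix $\epsilon\in(0,\epsilon_0)$, a large cube $\Omega$, and a continuous positive function $g$ on $\Omega$ with $\int_\Omega g=1$. Fix an even, compactly supported $C^1$ density $\varpi$ with variance one and Fisher information $1+\iota$. A smooth truncation of the normal density makes $\iota$ as small as we wish. If $z$ has density $\varpi$ and $\varsigma=\varpi'/\varpi$, then
\begin{equation}\label{eq:score}
\E[z(z+\varsigma(z))]=0,\qquad \E(z+\varsigma(z))^2=\iota .
\end{equation}
Constants may now depend on these choices and on $f_0$. Let $J$ be a large integer. Except in Step 2, $o(1)$ refers to $J\to\infty$ and is uniform in the blocks and parameters concerned.

Put
\[
T_j=2^{(1+2\epsilon)|j|+2\omega(j)},\qquad\gamma_j=2^{-9|j|/20}.
\]
Let $\cK_j$ be the set of $k$ for which $\psi_{j,k}$ is supported in $\Omega$, so that $\#\cK_j\asymp D_j$. For $k\in\cK_j$, let $\sigma_{jk}$ and $g_{jk}$ be the values of $f_0$ and $g$ at some point of that support, and put $c_{jk}=\sigma_{jk}+\sigma_{jk}^2/g_{jk}$. Take independent variables $z_{jk}$ and $\vartheta_j/\gamma_j$ with density $\varpi$, and set
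\[
f=f_0+\sum_{|j|\ge J}\sum_{k\in\cK_j}\rho_{jk}z_{jk}\psi_{j,k},\qquad
\rho_{jk}=\Bigl(\frac{v_j(f_0)\,g_{jk}}{T_j\sum_{k'}g_{jk'}}\Bigr)^{1/2}e^{c_{jk}\vartheta_j}.
\]
The perturbation in block $j$ has integral zero, is supported in $\Omega$ and is bounded by $C2^{-\omega(j)-\epsilon|j|}$. So $f$ is a positive density in $\mathcal B_{\omega,q}(f_0,o(1))$. Expectations now include the prior.

For $|j|\ge J$, let $\bar v_j$ be the value of $v_j$ when the perturbation in block $j$ is removed. Put $\bar b_j=\|Q_jf_0\|^2+v_j(f_0)/T_j$ and $\bar\tau_j=\bar v_j/\bar b_j$. These quantities do not depend on the parameters of block $j$, and $\bar\tau_j=T_j(1+o(1))$. Conditionally on the other blocks,
\begin{equation}\label{eq:prior}
\|b_j/\bar b_j-1\|_{(p)}+\|v_j/\bar v_j-1\|_{(p)}\le C_p\gamma_j .
\end{equation}
To see this, note that the factors $e^{c_{jk}\vartheta_j}$ equal $1+O(\gamma_j)$. Given $\vartheta_j$, the remaining fluctuations are the independent centred sums
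\[
\sum_k\rho_{jk}^2(z_{jk}^2-1),\qquad \sum_k\rho_{jk}z_{jk}\langle f_0,\psi_{j,k}\rangle,\qquad \sum_k\rho_{jk}z_{jk}\int Q_j(x,x)\psi_{j,k}(x)\,dx .
\]
The first two have $p$-norm at most $C_p\bar b_jD_j^{-1/2}$, and the third at most $C_pD_j^{1/2}$.

\medskip\noindent\emph{Step 2: separation of the blocks.} Fix $J$ large and a rule $\wt m$. Put
\[
r_j(n)=\Delta_j(n)_+-\Delta_j(n)\one\{j\in\wt m_n\}\ge0 ,
\]
and let $B_n=\{j:3n/4<T_j<4n/3\}$. We claim that, as $n\to\infty$ and uniformly in the rule,
\begin{equation}\label{eq:sep}
\E\Bigl[\ell_n(\wt m_n)-\min_{m\in\M_n}\ell_n(m)\Bigr]\ge\sum_{j\in B_n}\E\,r_j(n)-o(1/n).
\end{equation}
Since $T_i\le T_j/2$ for $i<j$, the set
\[
m^\circ=\{j:T_j\le3n/4\}\cup\{j\in B_n:\Delta_j(n)>0\}
\]
belongs to $\M_n$. Expand $\ell_n(\wt m_n)-\ell_n(m^\circ)$ by \eqref{eq:gains}. A block of $B_n$ contributes $r_j(n)$.

Consider a block $j\in\J_n\setminus B_n$ with $|j|\ge J$. It can contribute negatively only if $\Delta_j(n)$ does not have the sign of $n-T_j$. By \eqref{eq:prior} and the bound $\|\zeta_j(n)\|_{(p)}\le C_p2^{3|j|/4}$, this has probability at most $C_p2^{-p|j|}$. The size of the contribution is then at most $\|\xi_j(n)\|^2$ if $T_j<n$, and at most $b_j\le Cv_j/n$ if $T_j>n$. Its expectation is therefore at most $C2^{-|j|}/n$. For each fixed $j$ it is $o(1/n)$, because $b_j>0$ almost surely and $n\|\xi_j(n)\|^2$ has bounded $2$-norm. By dominated convergence, these blocks contribute at least $-o(1/n)$ in total.

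Finally, treat the blocks with $|j|<J$ together with $j^*=(J,\dots,J)$. If $j^*\in\wt m_n$, this finite group contributes zero for large $n$. Otherwise it contributes at least $b_{j^*}-\sum\|\xi_j(n)\|^2$, where the sum runs over the group. The negative part again has expectation $o(1/n)$. This proves \eqref{eq:sep}.

\medskip\noindent\emph{Step 3: from decisions to estimation.} Fix $j$ with $\min_lj_l\ge J$, condition on the parameters of the other blocks, and drop the index $j$. Put
\[
\underline n=\lfloor\bar\tau(1-\delta)\rfloor,\qquad \bar n=\lceil\bar\tau(1+\delta)\rceil,\qquad I=(\underline n,\bar n],\qquad w=\bar v/\bar\tau^2 .
\]
Then $j\in B_n$ for $n\in I$. By Lemma~\ref{lem:kernel}(b), $w=(1+o(1))D/\bar n^2$. Define
\[
t^\circ=\bar n-\Delta(\bar n)/w,\qquad \wt t=\underline n+\#\{n\in I:j\notin\wt m_n\}.
\]
By \eqref{eq:zeta}, \eqref{eq:prior} and Lemma~\ref{lem:mom}, as in the treatment of $\cE_3$,
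\[
\|t^\circ-\bar\tau\|_{(p)}\le C_p\gamma\bar\tau,\qquad
\E\int_I|\Delta(\lceil t\rceil)-w(t-t^\circ)|\,dt\le C\bigl(D\delta^3+\delta+\sqrt D\,\delta^{3/2}\bigr)=o(1).
\]
As $\gamma/\delta=2^{-|j|/20}$, the event $t^\circ\notin I$ has probability at most $C_pD^{-p}$ for every $p$. It thus contributes $o(1)$ to $w\,\E(\wt t-t^\circ)^2$.

Write $n=\lceil t\rceil$. We have $r(n)\ge\Delta(n)(\one\{t>t^\circ\}-\one\{j\in\wt m_n\})$. If $t^\circ\in I$, the monotonicity of $t-t^\circ$ gives
\[
\int_Iw(t-t^\circ)\bigl(\one\{t>t^\circ\}-\one\{j\in\wt m_n\}\bigr)\,dt\ge\frac w2(\wt t-t^\circ)^2 .
\]
Consequently,
\begin{equation}\label{eq:toest}
\E\sum_{n\in I}r(n)\ge\frac{\E(\wt\Delta-\Delta(\bar n))^2}{2w}-o(1),
\end{equation}
where $\wt\Delta=w(\bar n-\wt t)$ is a function of $X_1,\dots,X_{\bar n}$.

\medskip\noindent\emph{Step 4: the information bound.} Let $\beta_k=\langle f,\psi_k\rangle$, and put
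\[
\wh\beta_k=\frac1{\bar n}\sum_{u\le\bar n}\psi_k(X_u),\qquad \varepsilon_k=\wh\beta_k-\beta_k,\qquad \Gamma_k=\sum_{u\le\bar n}\frac{\psi_k(X_u)}{f(X_u)} .
\]
Then $\Delta(\bar n)=\sum_{k\in\Z^d}(2\beta_k\wh\beta_k-\wh\beta_k^2)$. The remaining sums over $k$ run over $\cK$. For fixed data, consider the following vector field on the parameter space:
\[
\mathcal A=\partial_\vartheta+\sum_k\frac{\sigma_k\varepsilon_k}{\rho_k}\,\partial_{z_k}.
\]
The joint density of parameters and data is $C^1$ and compactly supported in the parameters. Integration by parts gives
\begin{equation}\label{eq:vt}
\E\bigl[(\wt\Delta-\Delta(\bar n))\,S\bigr]=\E\bigl[\mathcal A\Delta(\bar n)\bigr],
\end{equation}
where $S=S_0+S_1+S_2$ and
\[
S_0=\frac{\varsigma(\vartheta/\gamma)}\gamma,\qquad
S_1=\sum_k\Bigl(c_k\rho_kz_k\Gamma_k+\frac{\sigma_k\varsigma(z_k)}{\rho_k}\varepsilon_k\Bigr),\qquad
S_2=\sum_k\sigma_k(\varepsilon_k\Gamma_k-1).
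\]

We use three uniform approximations. First, $\bar n\rho_k^2=g_k(1+o(1))$. Second, $f=\sigma_k(1+o(1))$ on the support of $\psi_k$. Third, $D^{-1}\sum_k$ is a Riemann sum over $\Omega$ with mesh $o(1)$. Put $H=2\int_\Omega f_0^2+\int_\Omega f_0g$. Since $c_kg_k=\sigma_kg_k+\sigma_k^2$,
\begin{equation}\label{eq:num}
\E\bigl[\mathcal A\Delta(\bar n)\bigr]=2\sum_k\E\bigl[(c_k\rho_kz_k+\sigma_k\varepsilon_k)\wh\beta_k\bigr]
=\frac2{\bar n}\sum_k\bigl(c_kg_k+\sigma_k^2+o(1)\bigr)=\frac{2D}{\bar n}(H+o(1)).
\end{equation}

We now bound $\E S^2$. First, $\E S_0^2=(1+\iota)\gamma^{-2}=o(D)$. Given the parameters, $S_1$ is the centred sum of the variables $\phi(X_u)$, where
\[
\phi=\sum_k\psi_k\Bigl(\frac{c_k\rho_kz_k}f+\frac{\sigma_k\varsigma(z_k)}{\bar n\rho_k}\Bigr).
\]
By the choice of $c_k$, we have pointwise
\[
\sqrt{\bar nf}\,\phi=\sum_k\sqrt{\sigma_k}\Bigl(\sqrt{g_k}\,z_k+\frac{\sigma_k}{\sqrt{g_k}}(z_k+\varsigma(z_k))\Bigr)\psi_k+o(1)\sum_k(|z_k|+|\varsigma(z_k)|)\,|\psi_k| .
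\]
The $\psi_k$ are orthonormal and their supports have bounded overlap. So \eqref{eq:score} gives
\[
\E S_1^2\le\bar n\,\E\int\phi^2f=D\Bigl(\int_\Omega f_0g+\iota\int_\Omega\frac{f_0^3}g+o(1)\Bigr).
\]

Next let $\Xi(x,y)=\sum_k\sigma_k(\psi_k(x)-\beta_k)\psi_k(y)/f(y)$. Then
\[
S_2=\frac1{\bar n}\sum_u\Bigl(\Xi(X_u,X_u)-\sum_k\sigma_k\Bigr)+\frac1{\bar n}\sum_{u\ne u'}\Xi(X_u,X_{u'}).
\]
Given the parameters, the first term is centred with variance at most $CD^2/\bar n=o(D)$. The kernel $\Xi$ is centred in each argument. So the second term is orthogonal to $S_1$, and its second moment is at most
\[
2\iint\Bigl(\sum_k\sigma_k\psi_k(x)\psi_k(y)\Bigr)^2\frac{f(x)}{f(y)}\,dx\,dy=(2+o(1))\sum_k\sigma_k^2 .
\]
Hence $\E S^2\le D\,(H+\iota\int_\Omega f_0^3/g+o(1))$. Apply Cauchy--Schwarz in \eqref{eq:vt}, and use \eqref{eq:toest} and \eqref{eq:num}. We obtain
\begin{equation}\label{eq:perblock}
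\E\sum_{n\in I}r(n)\ge\frac{2H^2}{H+\iota\int_\Omega f_0^3/g}-o(1).
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.} Sum \eqref{eq:sep} over $n\le T$; for fixed $J$, the error is $o(\ln T)$. Apply \eqref{eq:perblock} to every block with $\min_lj_l\ge J$ and $T_j\le T/2$. The number of these blocks, divided by $(\log_2T)^d$, has lower limit at least $(1+2\epsilon)^{-d}\Upsilon(\omega)$. The maximal regret is at least the regret averaged over the prior. Letting $T\to\infty$, then $J\to\infty$, and then $\iota,\epsilon\to0$, we get
\[
\underline\kappa(\mathcal B_{\omega,q}(f_0,\eta))\ge\Bigl(4\int_\Omega f_0^2+2\int_\Omega f_0g\Bigr)\Upsilon(\omega).
\]
The supremum over $g$ and $\Omega$ gives \eqref{eq:lower}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:neg}}

Let $g$ be a tensor power of a smooth compactly supported density, with $g\le U/2$ and with $g$ constant and positive on a cube $\Omega=[-R,R]^d$. Define $\cK_i$ as above, and put $e_i=(\#\cK_i)^{-1/2}\sum_{k\in\cK_i}\psi_{i,k}$ when all coordinates of $i$ are large. Then $\|e_i\|=1$, $\|e_i\|_\infty\le C$ and $\int e_i=\langle g,e_i\rangle=0$. Below, $c_0$ is a small constant and $C_0$ a large one, chosen in this order.

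Both parts use two targets $f_\pm=f_*\pm\kappa e$, with $\kappa=C_0/\sqrt T$. The function $e$ is bounded, is supported in $\Omega$ and has integral zero. The densities $f_*$ and $f_\pm$ lie between $g/2$ and $2g$. Suppose that, at a sample size $n\le T$, the following holds with probability at least $3/4$ under $f_*$:
\begin{equation}\label{eq:two}
\text{every candidate has excess loss at least $c\kappa$ for one of the targets $f_+$, $f_-$.}
\end{equation}
We have $(\int f_*^2/f_\pm)^n\le(1+C\kappa^2)^T\le C$. By Markov's inequality, both likelihood ratios of $f_\pm$ against $f_*$ are at least $c$ with probability at least $3/4$ under $f_*$. Hence, for every rule, the expected excess losses under $f_+$ and $f_-$ add up to at least $c/\sqrt T$. It remains to check \eqref{eq:two}. In what follows, the data have density $f_*$.

\medskip
(i) Take $T=n$ and $i=(M,\dots,M)$, with $M$ maximal such that $2^{|i|}\le c_0n$. Let $e=e_i$ and $f_*=g+\beta e_i$. By the intermediate value theorem, we can choose $\beta\asymp\sqrt{c_0}$ so that $n\beta^2=\sum_{j\le i}v_j(f_*)$.

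For the target $f_*$, a lower set without $i$ has loss at least $\beta^2$. A lower set containing $i$ has loss at least $\sum_{j\le i}\|\xi_j(n)\|^2$, which equals $\beta^2+O_\P(n^{-1/2})$ by Lemma~\ref{lem:mom}. Since $\|Q_jg\|\le C2^{-|j|}$, these two bounds are attained up to $o_\P(n^{-1/2})$ by $m_0=\{j:2^{|j|}\le n^{1/3}\}$ and by $m_0\cup[0,i]$. Thus
\[
\min_{m\not\ni i}\ell_n(m)-\min_{m\ni i}\ell_n(m)=O_\P(n^{-1/2}).
\]
For fixed data, replacing the target by $f_\pm$ changes this difference by exactly $\pm2\kappa n^{-1}\sum_ue(X_u)$, which is $\pm2\kappa(\beta+o_\P(1))$. So \eqref{eq:two} holds if $C_0$ is large.

\medskip
(ii) Let $i=(M+2,M,\dots,M)$, and let $i'$ be obtained by exchanging its first two coordinates. Take $M$ maximal such that $V=2^{|i|}\le c_0T$. Put
\[
\beta^2=2V/T,\qquad f_*=g+\beta(e_i+e_{i'}),\qquad e=e_i-e_{i'} .
\]
These choices do not depend on $n$. For $3T/4\le n\le T$, we have $1.5V\le n\beta^2\le2V$.

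By Lemma~\ref{lem:kernel}, if $c_0$ is small and $T$ is large, then $\sum_{j\le N}v_j(f_*)$ is within one percent of $2^{|N|}$ whenever $\min_lN_l\ge M$. Apply Lemma~\ref{lem:mom} to the boxes with corners $i$, $i'$, their immediate successors, and $i\vee i'$. The stochastic error increases with the box. So, with probability tending to one uniformly in $n$, the losses for the target $f_*$ are as follows.
\begin{itemize}
\item The boxes $[0,i]$ and $[0,i']$ have loss at most $\beta^2+1.1V/n$.
\item A box containing neither $i$ nor $i'$ has loss at least $2\beta^2\ge\beta^2+1.5V/n$.
\item A box containing both has loss at least $3.9V/n\ge\beta^2+1.9V/n$.
\item Any other box has loss at least $\beta^2+1.9V/n$.
\end{itemize}
Since $V/n\ge c$ and $\|f_\pm-f_*\|\to0$, every box other than $[0,i]$ and $[0,i']$ has excess loss at least $c$ for both targets $f_\pm$.

For the target $f_*$, the difference $\ell_n([0,i'])-\ell_n([0,i])$ is centred by symmetry. Its standard deviation is at most $C/\sqrt T$ by Lemma~\ref{lem:mom}. Replacing the target by $f_\pm$ changes it by $\pm2\kappa n^{-1}\sum_u(e_i+e_{i'})(X_u)=\pm2\kappa(2\beta+o_\P(1))$. So \eqref{eq:two} holds for all $n\in[3T/4,T]$ if $C_0$ is large. Summing over these $n$ gives the bound $c\sqrt T$. \hfill$\square$

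\end{document}
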